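# Searching Near an Uncertain Boundary: Exact Policies and a Sharp Threshold for the Location Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Willman's search problem each step costs one unit and lands with an unobserved error of width $T$. The searcher is paid $k$ times the highest positive point reached that is not beyond a random boundary, whose prior is a uniform law smoothed by the error law. For rectangular errors, Willman bounded the best return of policies that keep their aims at least $T$ apart, and showed that this restriction is harmless when $kT<1/2$. Here the restricted problem is solved exactly. For any symmetric log-concave error density with support of width $T$ and variance $\sigma^2$, the restriction is shown to be harmless at every prior width if and only if $kT\le1+\sqrt{1+k^2\sigma^2}$. For rectangular errors this reads $kT\le24/11$. In that range the optimal return and a policy optimal among all policies are given in closed form. For larger rectangular errors, the least expected loss at prior width $s\ge T$ is $\log_2(s/T)$ plus a term of order $\sqrt{kT}$, up to an absolute constant.

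## INTRODUCTION

Willman [1] studied where to aim a sequence of imprecise search steps so as to come close to an unknown boundary from below. Under a spacing restriction on the aims, he obtained a Bellman equation, the optimal stopping rule, and upper and lower bounds on the value. He proved that bisection is optimal along one geometric sequence of prior widths, provided $kT$ is not too large, and gave an example in which it is not optimal. He removed the restriction for $kT<1/2$.

Theorem 1 below replaces his bounds by the exact value and an optimal restricted policy. Theorem 2, the main result, finds the exact range of $kT$ in which the restriction can be removed at every prior width. It holds for all symmetric log-concave errors of bounded support, with the matching prior. Theorem 3 bounds the unrestricted value for rectangular errors outside that range.

Willman also wrote a sequel [2]. Its text was not available to me, so I cannot exclude overlap with it, and all comparisons here are with [1]. Derman and Ignall [3] treat a related stopping problem. Ramdas et al. [4] obtain minimax rates for estimating a threshold under rectangular location errors, which is a different objective. Optimal partitions with two cell lengths, as in Theorem 1, also occur in entropy-constrained quantization of a uniform source [5]. The exchange argument used for that theorem is of the kind familiar from Huffman coding [6].

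## THE SEARCH PROBLEM

At step $i=0,1,\dots$ the searcher either stops or chooses an aim $m_i$. The step lands at $y_i=m_i+\xi_i$. It is a *success* if $y_i\le b$ and a *failure* otherwise, and only this outcome is observed. Stopping after $N$ steps returns

$$J=\max\big(\{0\}\cup\{ky_i: i<N,\ y_i\le b\}\big)-N .$$

The errors $\xi_i$ are independent of each other and of $b$. They have a common symmetric log-concave density with support $[-T/2,T/2]$, where $T>0$. Let $F$ be their distribution function and $\sigma^2$ their variance. Such a density is a mixture of centered rectangular densities, so $\sigma^2\le T^2/12$.

The boundary $b$ has density

$$\frac{F(b)-F(b-s)}s=\frac{F(b)\,[1-F(b-s)]}s,\qquad s\ge T .$$

For rectangular errors this is the trapezoidal prior of [1], with $s=s_0$.

Lengths will be measured in units of $1/k$, so that **$k=1$**. To restore $k$, replace $s,T,\sigma$ by $ks,kT,k\sigma$. Put

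$$\tau=1+\sqrt{1+\sigma^2},\qquad\text{so that}\qquad \tau\ge2,\quad \tau^2-\sigma^2=2\tau .$$

Let $l$ be the largest of $0$ and the successful aims so far, and $h$ the smallest of $s$ and the failed aims. A policy is *restricted* if it always aims in $[l+T,h-T]$.

**Definition.** $V^*(s)$ is the supremum of $EJ$ over all policies, and $V(s)$ is the supremum over restricted policies. Put $W(s)=sV(s)$, with $W=0$ on $[0,T)$.

If a policy is cut off after $M$ steps, both terms of $J$ converge monotonically as $M\to\infty$, and the first is bounded. A randomized policy is a mixture of deterministic ones. It therefore suffices to consider deterministic policies with boundedly many steps.

## A TREE FORMULATION

Such a policy is a finite binary tree. Each internal node $v$ has an aim $m_v$, a failure child $v0$, and a success child $v1$. Give each internal node its own independent error, and let $y_v$ be its landing point. Add two fictitious independent steps: a success $y_-$ aimed at $0$ and a failure $y_+$ aimed at $s$.

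For a node $v$, let $L_v$ be the largest landing point among the steps marked as successes on the path to $v$. Let $H_v$ be the smallest among those marked as failures. The fictitious steps are included, and *no conditioning on outcomes is made*. Thus $L_v$, $H_v$ and $y_v$ are independent.

The prior density at $b$ is $P(y_-\le b<y_+)/s$. Hence, for any nonnegative function $\phi$ of $b$ and the real landing points preceding $v$,

$$s\,E[\phi;\ v\text{ is reached}]=E\int\phi\,\mathbf 1\{L_v\le b<H_v\}\,db. \tag{1}$$

Define

$$D_v=(H_v-L_v)^+,\qquad x_v=ED_v,\qquad g_v=E\big[(y_v-L_v)^+(H_v-y_v)^+\big].$$

The point $y_v$ divides $[L_v,H_v)$ into the possibly empty intervals of the two children. So $D_v=D_{v0}+D_{v1}$ and $g_v=E[D_{v0}D_{v1}]$. Also $x_{\rm root}=s$.

**LEMMA 1.** *Every policy satisfies*

$$s\,EJ\le\sum_{v\text{ internal}}(g_v-x_v),$$

*with equality for restricted policies.*

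*Proof.* By Eq. (1), $s\,EN$ is the sum of $x_v$ over internal nodes.

For a leaf $v$, let $\Lambda_v$ be the largest real landing point marked as a success, or $-\infty$ if there is none. Then $L_v=\max(\Lambda_v,y_-)$. By Eq. (1), $s$ times the expected gain is the sum of $E[\Lambda_v^+D_v]$ over leaves. Jensen's inequality in $y_-$ gives

$$E[\Lambda_v^+D_v]\le E[\Lambda_v^+(H_v-\Lambda_v)^+]\le E[(\Lambda_v-y_-)^+(H_v-\Lambda_v)^+]=E[(L_v-y_-)D_v],$$

all terms being read as zero if $\Lambda_v=-\infty$. Under a restricted policy every real landing point is at least $T/2\ge y_-$, so both inequalities are equalities.

The leaf intervals partition $[y_-,y_+)$. Integrating $b-y_-$ over this partition gives

$$\sum_{\rm leaves}(L_v-y_-)D_v=\tfrac12D_{\rm root}^2-\tfrac12\sum_{\rm leaves}D_v^2=\sum_{\rm internal}D_{v0}D_{v1}. \tag{2}$$

Taking expectations completes the proof. $\square$

The aims of a restricted policy cut $[0,s]$ into cells of lengths $c_j\ge T$, one for each leaf. Conversely, any binary tree with such cell lengths is a restricted policy. At each of its nodes, $\frac12ED_v^2=\frac12(h-l)^2+\sigma^2$. If leaf $j$ has depth $d_j$, Eq. (2) therefore yields

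$$s\,EJ=\frac{s^2}2+\sigma^2-C,\qquad C=\sum_j\Big(d_jc_j+\frac{c_j^2}2+\sigma^2\Big). \tag{3}$$

Call $C$ the *cost* of the tree. Joining two trees under a new root gives

$$W(x)\ge u(x-u)-\sigma^2-x+W(u)+W(x-u),\qquad T\le u\le x-T. \tag{4}$$

For $\sigma^2=T^2/12$, this is the inequality contained in Willman's Bellman equation.

## OPTIMAL RESTRICTED POLICIES

For $1\le n\le s/T$, put

$$d=\lceil\log_2n\rceil,\qquad a=2^d-n,\qquad p_n(s)=\frac{s-a}n=1+\frac{s-2^d}n .$$

**Definition.** The policy $\pi_n$ has $n-a$ short cells at depth $d$ and $a$ long cells at depth $d-1$. Their lengths are

$$p=\max\{T,p_n(s)\},\qquad r=\frac{s-(n-a)p}{a},$$

where $r$ is needed only if $a>0$. The cost of $\pi_n$ is denoted by $C_n(s)$.

Thus $\pi_1$ stops at once. For $n\ge2$, arrange $[0,s]$ into $2^{d-1}$ blocks, each a long cell or a pair of short cells. The policy halves the *number* of remaining blocks until one is left. If that block is a pair, it takes one more step at the midpoint.

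When $p_n(s)\ge T$, the long cells have length $p+1$. Substitution in Eq. (3) then shows that $C_n(s)$ equals

$$K_n(s)=(d+1)s-3\cdot2^{d-1}+\frac{(s-2^d)^2}{2n}+n(1+\sigma^2).$$

Finally, define the strictly increasing sequence

$$s_1=0,\qquad s_n=2^{\lceil\log_2n\rceil}+\sqrt{2n(n-1)(1+\sigma^2)}\quad(n\ge2).$$

In particular, $s_2=2\tau$.

**THEOREM 1.** *Let $s\ge T$.*

*(a) For every $T>0$,*

$$W(s)=\frac{s^2}2+\sigma^2-\min_{1\le n\le s/T}C_n(s).$$

*(b) If $T\le\tau$ and $s_n\le s\le s_{n+1}$, then $\pi_n$ is an optimal restricted policy and*

$$V(s)=\frac s2+\frac{\sigma^2-K_n(s)}s. \tag{5}$$

*If also $n\ge2$, then $p_n(s)\ge\tau$.*

*Proof.* (a) There are finitely many tree shapes, each with a compact set of admissible lengths. So an optimal tree exists. Choose one with the fewest leaves, say $n$, and suppose $n\ge2$. By strict convexity, its cells of equal depth have equal length.

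Take two sibling leaves of maximal depth $d$, each of length $p$. Merging them changes the cost by $p^2-2p-\sigma^2$. This change must be positive, so $p>\tau$.

Suppose a leaf of length $c$ has depth $d-j$ with $j\ge2$. Replace the sibling pair by one leaf of length $p$ at depth $d-1$. Replace the leaf of length $c$ by two leaves of length $(p+c)/2\ge T$ at depth $d-j+1$. The total length is unchanged, and the cost falls by

$$p(j-1)-(c-p)+\tfrac14(c-p)^2\ge p-1>0,$$

a contradiction.

All depths are therefore $d-1$ or $d$. The identity $\sum2^{-d_j}=1$ forces $d=\lceil\log_2n\rceil$, with $a=2^d-n$ leaves at depth $d-1$. If $a=0$, the tree is $\pi_n$. If $a>0$, the cost is a strictly convex quadratic in $p$, minimized where $r=p+1$, that is, at $p=p_n(s)<s/n$. The admissible values of $p$ form an interval that starts at $T$ and contains $s/n$. Hence $p=\max\{T,p_n(s)\}$, which proves (a).

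(b) When $n=2^d$, the expression for $K_n$ is unchanged if $d$ is replaced by $d+1$. Consequently, for all $n\ge2$ and $d=\lceil\log_2n\rceil$,

$$K_{n-1}(s)-K_n(s)=\frac{(s-2^d)^2}{2n(n-1)}-(1+\sigma^2). \tag{6}$$

For $s\ge2^d$ this has the sign of $s-s_n$. Moreover,

$$s\ge s_n\quad\Longrightarrow\quad p_n(s)\ge1+\sqrt{2(1-1/n)(1+\sigma^2)}\ge\tau\ge T. \tag{7}$$

Suppose that $\pi_n$ is optimal and that either $n=1$ or $p_n(s)\ge\tau$. The proof of (a) supplies such an $n$, because there $p>\tau\ge T$.

If $n\ge2$, then $s>2^d$ and $p_{n-1}(s)\ge p_n(s)\ge T$. So $\pi_{n-1}$ costs $K_{n-1}(s)$, and Eq. (6) gives $s\ge s_n$. If $s>s_{n+1}$, then Eqs. (6) and (7) show that $\pi_{n+1}$ is admissible and cheaper, which is impossible. Thus $s_n\le s\le s_{n+1}$.

This determines $n$ except at the points $s_n$. There, Eqs. (6) and (7) show that both neighboring policies are admissible and have equal cost. $\square$

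## THE GAIN FROM ONE STEP

Without the restriction, the posterior is no longer determined by $l$ and $h$. This section bounds $g_v$ at an arbitrary node using only the number $x_v$. The subscript $v$ is omitted.

At every node,

$$|L-l|\le T/2,\qquad |H-h|\le T/2,\qquad EL\ge l,\qquad EH\le h. \tag{8}$$

Also $x\le E(h-l+\xi-\xi')^+$ for two independent errors $\xi,\xi'$. The right side equals $T$ when $h-l=T$ and is smaller when $h-l<T$. Therefore

$$x\ge T\quad\Longrightarrow\quad h-l\ge T\ \text{ and }\ x=EH-EL. \tag{9}$$

For real $y$, put

$$A(y)=P(L<y),\quad B(y)=P(H>y),\quad \alpha(y)=E(y-L)^+,\quad \beta(y)=E(H-y)^+ .$$

Then $\alpha'=A$, $\beta'=-B$, and $g=E[\alpha(m+\xi)\beta(m+\xi)]$.

Prékopa's theorem [7] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. It shows that $F$ and $1-F$ are log-concave. The functions $A$ and $B$ are products of their translates, so they are log-concave too. A second application gives the same for $\alpha$ and $\beta$.

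The condition $T\le\tau$, together with $\sigma^2\le T^2/12$, implies

$$T\le24/11,\qquad 1+\sigma^2\le(13/11)^2. \tag{10}$$

For rectangular errors, $T\le\tau$ is equivalent to $T\le24/11$.

**LEMMA 2.** *Let $T\le\tau$. At any node and for any aim, $g\le x$ if $x\le2\tau$, and $g\le x^2/4-\sigma^2$ if $x>2\tau$.*

*Proof.* Let $z=EH-EL$, so that $z\le x$. Translate $H$ so that this difference of means becomes $w$, and set

$$G(m,w)=E[\alpha(m+\xi)\,\beta(m+\xi-w+z)],\qquad \rho(w)=\sup_mG(m,w).$$

By Prékopa's theorem $G$ is jointly log-concave. Hence $\rho$ is log-concave. Clearly $g\le\rho(z)$.

Let $w>2T$. For $m$ near $EL+w/2$, Eq. (8) shows that the step surely lands between $L$ and the translated $H$. For these $m$,

$$G(m,w)=(m-EL)(EL+w-m)-\sigma^2 .$$

This has a positive local maximum at $m=EL+w/2$, which is global by log-concavity. So $\rho(w)=w^2/4-\sigma^2$ for $w>2T$. Together with Eq. (9), this proves the second assertion.

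Now let $x\le2\tau$, so that $z\le2\tau$. There are two cases.

*Case $z\ge1$.* As $w\downarrow2\tau$, we have $\rho(w)\to2\tau$ and $(\log\rho)'(w)\to1/2$. A concave function lies below its tangents, so

$$g\le\rho(z)\le2\tau e^{-\tau}e^{z/2}.$$

The function $we^{-w/2}$ is unimodal, and $2\tau e^{-\tau}\le4e^{-2}<e^{-1/2}$. Its minimum on $[1,2\tau]$ is therefore at $2\tau$. It follows that $g\le z\le x$.

*Case $z<1$.* It suffices to show $\alpha(y)\beta(y)\le x$ at each $y$ where the product is positive. Put $P=\alpha/A$ and $Q=\beta/B$. These are the conditional means of $y-L$ given $L<y$ and of $H-y$ given $H>y$. Since

$$x\ge E[(H-L)\mathbf 1\{L<y<H\}]=\alpha B+A\beta,$$

we have

$$\alpha\beta\le x\,\frac{PQ}{P+Q}\le x\,\frac{P+Q}4 .$$

If $y\le h-T/2$, then $Q=EH-y$ and $P\le y-l+T/2\le y-EL+T$. So $P+Q\le z+T$. The same bound holds symmetrically if $y\ge l+T/2$.

Otherwise $h-T/2<y<l+T/2$. Log-concavity of $\alpha$ makes $P$ nondecreasing, so $P(y)\le P(l+T/2)=l+T/2-EL\le T/2$. Likewise $Q\le T/2$.

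In each situation $P+Q\le1+T<4$, by Eq. (10). $\square$

## REMOVAL OF THE RESTRICTION

**THEOREM 2.** *The equality $V^*(s)=V(s)$ holds for all $s\ge T$ if and only if $T\le1+\sqrt{1+\sigma^2}$. For rectangular errors the condition is $T\le24/11$. When it holds, $s\ge T$, and $s_n\le s\le s_{n+1}$, the policy $\pi_n$ is optimal among all policies and $V^*(s)$ is given by Eq. (5).*

*Proof. Necessity.* Suppose $T>\tau$. For $s=2T$, a single step aimed at $T$ has expected return $(T^2-\sigma^2-2T)/(2T)>0$. This expected return is continuous in $s$, so it stays positive for $s$ slightly below $2T$. For such $s$ a restricted policy can take no step, and $V(s)=0$.

*Sufficiency.* Let $T\le\tau$. We show that at every internal node of every policy,

$$g-x+W(x_0)+W(x_1)\le W(x), \tag{11}$$

where $x_0=x_{v0}$, $x_1=x_{v1}$ and $x_0+x_1=x$. Summing Eq. (11) over the tree, and using $W\ge0$ and Lemma 1, then gives $s\,EJ\le W(s)$.

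By Theorem 1, $W=0$ on $[0,2\tau]$. If $x\le2\tau$, Eq. (11) is the first assertion of Lemma 2. Assume from now on that $x>2\tau$, so that $x=EH-EL$.

If $x_0,x_1\ge T$, then Eq. (9), applied to the children, gives $l+T\le m\le h-T$. Hence $x_0=m-EL$, $x_1=EH-m$ and $g=x_0x_1-\sigma^2$. In this case Eq. (11) is Eq. (4).

By reflection, it remains to treat $\delta=x_0<T$. Then $W(\delta)=0$. Put $w=x_1=x-\delta$. If $w\le2\tau$, then $W(w)=0$ as well, and Lemma 2 and Eq. (4) with $u=x/2$ give

$$g-x\le x^2/4-\sigma^2-x\le W(x).$$

Suppose finally that $w>2\tau$. Applied to the success child, Eq. (9) gives $m\le h-T$. So the landing point $y$ is surely at most $H$, and $\delta=E\alpha(y)$. Put $\bar\alpha(t)=E(L-t)^+$. Since $t-EL=\alpha(t)-\bar\alpha(t)$,

$$g=E[\alpha(y)(EH-y)]=\delta x-E[\alpha(y)^2]+E[\alpha(y)\bar\alpha(y)].$$

The product $\alpha(t)\bar\alpha(t)$ vanishes unless $|t-l|<T/2$. In that range it is at most

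$$A(t)[1-A(t)]\,(t-l+T/2)(l+T/2-t)\le T^2/16<0.3 .$$

As $E[\alpha(y)^2]\ge\delta^2$, we obtain

$$g\le\delta w+0.3. \tag{12}$$

Choose $n\ge2$ with $s_n\le w\le s_{n+1}$, and put

$$\nu=K_n'(w)-1=d+\frac{w-2^d}n .$$

By Eq. (7), $\pi_n$ is admissible at width $x$ and costs $K_n(x)$. It is optimal at width $w$. Therefore

$$W(x)-W(w)\ge\delta w+\frac{\delta^2}2-\delta(\nu+1)-\frac{\delta^2}{2n}.$$

Combining this with Eq. (12) gives

$$W(x)-W(w)+x-g\ge S-0.3,\qquad S=w-\delta\nu+\frac{\delta^2}4 .$$

It remains to check that $S\ge0.3$. Recall that $w>4$ and $0\le\delta<24/11$.

1. Let $n=2$ and $\delta\le2$. Then $\nu=w/2$, so $S\ge4(1-\delta/2)+\delta^2/4=(2-\delta/2)^2\ge1$.

2. Let $n=2$ and $\delta>2$. By Eq. (10), $w\le s_3\le4+13\sqrt{12}/11<8.1$. So $S\ge8.1(1-\delta/2)+\delta^2/4$. This bound decreases in $\delta$ on the range in question and exceeds $0.45$ at $\delta=24/11$.

3. Let $n\ge3$. All cells of $\pi_n$ have length at least $2$, so $w\ge2n$ and
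$$\frac\nu w\le\frac{d+2-2^d/n}{2n}\le\frac{11}{24}.$$
For the last inequality, the middle term is $4/9$ at $n=3$ and $3/8$ at $n=4$. For $d\ge3$ it is at most $(d+1)/(2^d+2)\le2/5$. Hence $S\ge4(1-11\delta/24)+\delta^2/4$. This bound also decreases in $\delta$ on the range in question, and it exceeds $1$ at $\delta=24/11$.

This proves Eq. (11). The final statement of the theorem follows from Theorem 1. $\square$

For $T\le\tau$, Willman's bisection policy aims at $(l+h)/2$ as long as $h-l\ge2\tau$.

**COROLLARY.** *Let $T\le\tau$ and $s\ge T$. Bisection is optimal among all policies if and only if $s_{2^d}\le s\le s_{2^d+1}$ for some integer $d\ge0$.*

*Proof.* Bisection is $\pi_n$ for some $n=2^d$, with either $n=1$ or $p_n(s)\ge\tau$. If it is optimal, the proof of Theorem 1(b) gives $s_n\le s\le s_{n+1}$.

Conversely, for $d\ge1$ these inequalities imply $\tau\le s/2^d<2\tau$. Bisection is then the optimal policy $\pi_{2^d}$. For $s<s_2$, bisection is the optimal policy $\pi_1$. $\square$

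## LARGE LOCATION ERRORS

In this section the errors are rectangular. The *loss* of a policy is $Eb^+-EJ$, its shortfall from a free and perfect search. Let $R(s)=Eb^+-V^*(s)$.

**THEOREM 3.** *For rectangular errors and $s\ge T\ge24/11$,*

$$\Big(1-\frac T{8s}\Big)\sqrt{\frac{8T}3}-2\ \le\ R(s)-\log_2\frac sT\ \le\ 2\sqrt T+9 .$$

*If $T\ge3$, every restricted policy has loss at least $\log_2(s/T)+T/2$.*

*Proof. Upper bound.* The policy has three stages.

First take the grid $jT/2$, $-2\le j\le\lceil2s/T\rceil+2$. It has at most $7s/T$ gaps. Almost surely, a step aimed at its first point would succeed and a step aimed at its last point would fail. Bisection on the index finds adjacent grid points, the lower marked as a success and the upper as a failure. This takes at most $\log_2(s/T)+4$ steps.

Next aim at these two points in turn, until the lower one fails or the upper one succeeds. Given $b$, their success probabilities $P_1\ge P_2$ differ by at most $1/2$. A round of two steps is thus inconclusive with probability $P_1(1-P_2)\le9/16$. The stage takes at most $32/7<5$ steps on average. It ends with an aim $m$ at which both outcomes have occurred. So $|b-m|\le T/2$, and some success has landed in $[m-T/2,b]$.

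Finally aim at $m$ another $n=\lceil\sqrt T\rceil-1$ times. The distance from $b$ down to the best success is at most $b-m+T/2$. It exceeds any smaller $t\ge0$ with conditional probability at most $(1-t/T)^n$. Its mean is therefore at most $T/(n+1)$. Since $n+T/(n+1)\le2\sqrt T$, the upper bound follows.

*Lower bound.* The argument amounts to showing the searcher the landing points. Granting extra information to obtain a bound is a standard device, which is also used in [1].

Put $\eta=\sqrt{6T}$ and $\theta=5T/3$. Then $\eta\le\theta$, because $T\ge24/11>54/25$. Let $\Phi=\Phi_1+\Phi_2$ on $[0,\infty)$, where

$$\Phi_1(x)=\begin{cases}x^2/2,&x\le\eta,\\ \frac23\eta x-T,&x\ge\eta,\end{cases}\qquad \Phi_2(x)=\begin{cases}0,&x\le\theta,\\ x\log_2\frac x{2\theta}+\theta,&x\ge\theta.\end{cases}$$

We claim that, for every $x\ge0$ and every interval $I$ of length $T$,

$$\Phi(x)\le\frac{x^2}2,\qquad \frac1T\int_{I\cap(0,x)}[\Phi(x)-\Phi(y)-\Phi(x-y)]\,dy\le x. \tag{13}$$

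For $x\ge\eta$ we have $x^2/2-\Phi_1(x)=\frac12(x-\eta)(x-\eta/3)\ge0$. This gives the first inequality up to $x=\theta$. Beyond $\theta$, the derivative of $x^2/2-\Phi(x)$ is

$$x-\frac{2\eta}3-\log_2\frac{ex}{2\theta}\ge\frac x3-\frac x{2\theta\ln2}\ge0 .$$

For the second inequality, put $\Delta_i=\Phi_i(x)-\Phi_i(y)-\Phi_i(x-y)$. We first check that

$$0\le\Delta_1\le\theta,\qquad \int_0^x\Delta_1\,dy\le Tx. \tag{14}$$

For $x\le\eta$ this follows from $\Delta_1=y(x-y)$.

For $x>\eta$, write $\Phi_1(u)=\frac23\eta u-T+q(u)$. Here $q(u)=\frac12(u-\eta)(u-\eta/3)$ on $[0,\eta]$, and $q=0$ beyond $\eta$. Then $\Delta_1=T-q(y)-q(x-y)$. The function $q$ lies between $-T/3$ and $T$ and has integral zero. It is positive only below $\eta/3$, so $q(y)$ and $q(x-y)$ are not both positive. These facts give Eq. (14).

Thus $\Delta_1$ contributes at most $\min(x,\theta)$ to the second expression in Eq. (13).

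The function $\Phi_2$ is convex. The expression $u\log_2(u/2\theta)+\theta$ is convex and vanishes at $\theta/2$ and $\theta$, so it is at most $\Phi_2(u)$ for all $u\ge\theta/2$. Hence

$$\Delta_2\le\Phi_2(x)-2\Phi_2(x/2)\le(x-\theta)^+ .$$

Adding the two contributions proves Eq. (13).

Now take any policy, and put $Z_v=(H_v-L_v^+)^+$. Apply Eq. (1), discard the part $b<0$, and use $\Lambda_v^+\le L_v^+$. This gives

$$s\cdot\text{loss}\ge\sum_{\rm internal}EZ_v+\tfrac12\sum_{\rm leaves}EZ_v^2 .$$

Given $L_v$ and $H_v$, the point $y_v$ is uniform on an interval of length $T$. If it falls in $(L_v^+,H_v)$, it splits $Z_v$ between the children. Otherwise one child receives $Z_v$ and the other receives $0$. So Eq. (13) gives

$$E\Phi(Z_v)\le EZ_v+E\Phi(Z_{v0})+E\Phi(Z_{v1}).$$

Summing over the tree shows that $sR(s)\ge E\Phi(Z_{\rm root})$.

The mean of $Z_{\rm root}=y_+-y_-^+$ is $s'=s-T/8$, and $s'\ge\theta/2$. By $q\ge-T/3$ and Jensen's inequality,

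$$sR(s)\ge\tfrac23\eta s'-\tfrac43T+\Phi_2(s')\ge s'\sqrt{8T/3}+s'\log_2(s'/T)-s\log_2(10/3).$$

Convexity of $u\log_2(u/T)$ gives

$$s'\log_2\frac{s'}T\ge s\log_2\frac sT-\frac T8\log_2\frac{es}T\ge s\log_2\frac sT-\frac s8\log_2e .$$

Since $\log_2(10/3)+\frac18\log_2e<2$, the lower bound follows.

*Restricted policies.* By Eq. (3) and $Eb^+\ge s/2$, the loss is at least $\sum(c_j/s)(d_j+c_j/2)$. Since $\sum2^{-d_j}=1$, Jensen's inequality gives $\sum c_jd_j\ge\sum c_j\log_2(s/c_j)$. The function $c/2-\log_2c$ increases for $c\ge3$, and every $c_j\ge T$. This proves the last assertion. $\square$

## DISCUSSION

For the rectangular errors of [1], and in the original units, the results are as follows.

1. If $kT\le24/11$, the unrestricted problem is solved at every prior width $s\ge T$. An optimal policy uses at most two cell lengths, which differ by $1/k$, and its number of steps varies by at most one.
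2. If $kT>24/11$, the restriction is harmful at some prior widths. Theorem 1(a) still gives the restricted optimum exactly.
3. For large $kT$, the optimal loss in excess of $\log_2(s/T)$ has order $\sqrt{kT}$, against at least $kT/2$ under the restriction. By Theorem 3, the restriction is harmful at every prior width once $kT\ge45$.

As an example, take rectangular errors with $k=1$, $T=2$ and $s=9$. Then $s_3=8<s<s_4=4+\sqrt{32}$. It is optimal to aim at $11/3$, to stop after a failure, and after a success to aim once more at $19/3$. The expected return is $35/27$. Substituting $\sigma=0$ and $s=8$ in Eq. (5) gives $25/24$, the return in Willman's example against bisection.

The exact unrestricted value for $kT>24/11$ is not determined here. When $kT$ and $s/T$ are both large, Theorem 3 places the coefficient of $\sqrt{kT}$ asymptotically between $\sqrt{8/3}\approx1.63$ and $2$.

## REFERENCES

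1. W. W. Willman, "On a Class of Optimal Search Problems," NRL Report 7309, Naval Research Laboratory, 1971.
2. W. W. Willman, "More on a Class of Optimal Search Problems," NRL Report 7487, Naval Research Laboratory, 1972.
3. C. Derman and E. Ignall, "On Getting Close to but not Beyond a Boundary," *J. Math. Anal. Appl.* **28**, 128–143 (1969).
4. A. Ramdas, B. Póczos, A. Singh, and L. Wasserman, "An Analysis of Active Learning with Uniform Feature Noise," arXiv:1505.04215.
5. A. György and T. Linder, "Optimal Entropy-Constrained Scalar Quantization of a Uniform Source," *IEEE Trans. Inform. Theory* **46**, 2704–2711 (2000).
6. D. A. Huffman, "A Method for the Construction of Minimum-Redundancy Codes," *Proc. IRE* **40**, 1098–1101 (1952).
7. A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Sci. Math. (Szeged)* **34**, 335–343 (1973).
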